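# The dynamic range of tensor deflation in rank-$(1,L,L)$ terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflationary algorithm DBTD of Goulart and Comon decomposes a tensor in rank-$(1,L,L)$ blocks, and was observed to tolerate blocks of unequal norms. We ask how unequal they may be. Let $\kappa$ be the ratio of the second largest block norm to the smallest, and let $\chi$ be the coherence of the blocks' modal subspaces. Consider a fixed number of well-conditioned blocks whose norms are separated by a fixed factor. We prove that DBTD converges linearly to these blocks when $\kappa\chi^2$ is small if its approximations are computed by SeLRAP, and when $\kappa\chi$ is small if they are computed by the sequentially truncated HOSVD. Examples with three blocks show that both exponents are exact, and that optimal approximations would not improve the first. Thus, the backward projection of SeLRAP squares the range of norms that deflation is guaranteed to resolve. For $L\ge2$, failure occurs on open sets of tensors at arbitrarily small coherence. Finally, under the same separation and conditioning assumptions, delaying the introduction of each block removes the restriction on $\kappa$ for weakly correlated blocks, at a logarithmic cost.

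**Key words.** Block term decomposition, deflation, multilinear rank, convergence, local minimum.

**AMS subject classifications.** 15A69, 65F99, 90C26.

## 1. Introduction

Separating sources of very different strengths is a common task in signal processing. In the block term model, one observes

$$\mathcal X=\sum_{r=1}^R\mathcal X_r+\mathcal N,\qquad \mathcal X_r=\lambda_r\,a_r\otimes M_r,\qquad \lambda_1\ge\dots\ge\lambda_R>0, \tag{1}$$

where $R\ge2$, the vectors $a_r\in\mathbb C^{I_1}$ and the rank-$L$ matrices $M_r\in\mathbb C^{I_2\times I_3}$ have unit norm, and $\mathcal N$ is noise.

Goulart and Comon [6] compute the blocks by deflation. Their algorithm, DBTD, extracts them greedily and then refines them cyclically. Each step uses a non-iterative low-multilinear-rank approximation (LMA), either the sequentially truncated HOSVD [13], called SeMP in [6], or SeLRAP, which adds a backward projection to it. In their simulations with weakly correlated blocks, DBTD was less sensitive to unequal norms than its competitors. They left its convergence open.

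We ask how weak a block can be before DBTD loses it, and whether the answer depends on the LMA. The relevant quantities are the *dynamic range* $\kappa=\lambda_2/\lambda_R$ and the *coherence* $\chi$. The latter is the largest value of $|x^Hy|$ over unit vectors $x,y$ taken from the mode-$n$ subspaces of two distinct blocks, for $n=1,2,3$.

**1.1. Exact orders of the dynamic range.** Fix $R$, a bound $q<1$ on the ratios $\lambda_{r+1}/\lambda_r$, and a lower bound on the nonzero singular values of the $M_r$. Our first contribution is the following table for noiseless data, in which $c>0$ depends only on these parameters.

| LMA in DBTD | Converges whenever | Can fail ($R=3$, $\chi$ small) as soon as |
|---|---|---|
| SeMP | $\kappa\le c\chi^{-1}$ | $\kappa\ge2\chi^{-1}$ |
| SeLRAP | $\kappa\le c\chi^{-2}$ | $\kappa\ge2\chi^{-2}$ |

The second failure also occurs with optimal LMAs. The underlying convergence theorem allows small noise and strongly overlapping row and column spaces, including cases with $RL>\max\{I_2,I_3\}$. For $R=2$ we have $\kappa=1$, so the second block may be arbitrarily weak.

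**1.2. The cause of failure and a remedy.** The estimate intended for a weak block can be spent on the error made in extracting the strong ones. Refinement need not release it. For $L\ge2$, we show that it can be held near a spurious local minimum of the least-squares cost, for an open set of inputs.

Our second contribution is a variant of DBTD which introduces a block only once the previous ones have settled. It needs no bound on $\kappa$. It also handles blocks of different, unknown ranks, given a lower bound on their singular values.

**1.3. Basic definitions and notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{Tr}(B^HA)$, and $\|\mathcal Y\|_2$ for the spectral norm of the mode-1 unfolding of $\mathcal Y$. If $Y_i$ are the mode-1 slices of $\mathcal Y$, we set

$$u^H\mathcal Y=\sum_i\bar u_iY_i,\qquad \mathcal Y\cdot Z=(\langle Y_i,Z\rangle)_i .$$

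The rank-$L$ truncated SVD of a matrix is denoted by $[\,\cdot\,]_L$.

Let $M$ have rank $L$, and let $P_c,P_r$ be the orthogonal projectors associated with its column and row spaces. Then $\Pi H=H-(I-P_c)H(I-P_r)$ is the orthogonal projection onto the tangent space at $M$ of the rank-$L$ matrices. The letters $c,C$ denote positive constants which may change from line to line, with $c$ sufficiently small in hypotheses.

**1.4. Paper organization.** Section 2 recalls the algorithms and earlier results. Section 3 studies one LMA step, and section 4 proves convergence. The counterexamples are in section 5 and the delayed algorithm is in section 6. Section 7 concludes.

## 2. State of the art

**2.1. The algorithms.** Let $u$ be a unit dominant left singular vector of the mode-1 unfolding of $\mathcal Y$, and let $Z=[u^H\mathcal Y]_L$. For the target rank $(1,L,L)$, the two approximations are [6, subsection 3.3.2]

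$$\operatorname{SeMP}(\mathcal Y)=u\otimes Z,\qquad \operatorname{SeLRAP}(\mathcal Y)=\|Z\|^{-2}(\mathcal Y\cdot Z)\otimes Z. \tag{2}$$

DBTD starts with $\hat{\mathcal X}_1=\dots=\hat{\mathcal X}_R=0$. One iteration performs, for $r=1,\dots,R$,

$$\hat{\mathcal X}_r\leftarrow\operatorname{LMA}\Big(\mathcal X-\sum_{s\ne r}\hat{\mathcal X}_s\Big). \tag{3}$$

We call $\mathcal X-\sum_r\hat{\mathcal X}_r$ the *residue*, and study the iteration without a stopping rule.

**2.2. Existing guarantees.** The residue norm is nonincreasing when optimal LMAs are used [6, Proposition 8]. This extends the rank-one analysis of da Silva, Comon and de Almeida [3], but does not show that the blocks are found. Indeed, subtracting a best rank-one approximation may increase tensor rank [12]. Spurious local minima are also known in canonical decomposition [14].

For $L=1$, related iterations have global guarantees. Anandkumar, Ge and Janzamin [2] assume incoherent factors and bound the ratio of the weights. Sharan and Valiant [11] require the product of this ratio and the coherence to be small. Han and Zhang [7] initialize with SVDs of an unfolding and of its reshaped singular vectors, under a gap between weights. Their initialization is close to our extraction step.

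For general $L$, exact decompositions can be computed algebraically under rank conditions which do not involve the norms [4, 5]. Our results concern the iteration (3), for which we know of no earlier global recovery theorem when $L\geq2$. Increasing the model size in stages is an established remedy for ill-conditioning in matrix problems [8, 10], and section 6 borrows this idea.

## 3. Perturbation of SeLRAP and SeMP

During extraction, the weaker blocks are not small relative to the one being extracted. The following lemma therefore requires only part of the perturbation to be small.

**Lemma 1.** *Let $\|a\|=\|M\|=1$, where $M$ has rank $L$ and $\sigma_L(M)\ge\sigma$. Let*

$$\mathcal Y=\lambda\,a\otimes M+a\otimes D+\mathcal K,\qquad a^H\mathcal K=0,\qquad\|\mathcal K\|_2\le q'\lambda,\quad q'<1 .$$

*Put $g=\mathcal K\cdot M$, $b=g+\mathcal K\cdot D/\lambda$ and $\delta=\|D\|+\|g\|$. If $\delta\le c\lambda$, then the vector $u$ in (2) is proportional to $a+h$, where $h\perp a$ and*

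$$\|h\|\le C\delta/\lambda,\qquad\|h^H\mathcal K\|\le C\|b^H\mathcal K\|/\lambda. \tag{4}$$

*With $D'=D+h^H\mathcal K$,*

$$\operatorname{SeLRAP}(\mathcal Y)-\lambda a\otimes M=a\otimes\Pi D'+\Big(g+\frac{\mathcal K\cdot\Pi D'}{\lambda}\Big)\otimes M+O\Big(\frac\delta\lambda(\|g\|+\|\Pi D'\|)\Big), \tag{5}$$

$$\operatorname{SeMP}(\mathcal Y)-\lambda a\otimes M=a\otimes\Pi D'+\lambda h\otimes M+O(\delta^2/\lambda). \tag{6}$$

*The constants depend only on $\sigma$ and $q'$.*

*Proof.* Take $\lambda=1$, and let $K$ be the unfolding of $\mathcal K$. In the splitting $\mathbb Ca\oplus a^\perp$, the mode-1 Gram matrix of $\mathcal Y$ is

$$\begin{bmatrix}\|M+D\|^2&b^H\\ b&KK^H\end{bmatrix},\qquad\|b\|\le\delta .$$

Its largest eigenvalue is $\theta=1+O(\delta)$, and the others are at most $q'^2$ by interlacing. The corresponding eigenvector is $a+h$, with

$$h=(\theta I-KK^H)^{-1}b,\qquad K^Hh=(\theta I-K^HK)^{-1}K^Hb. \tag{7}$$

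This proves (4). Moreover, $(a+h)^H\mathcal Y=M+D'$ and $\|D'\|=O(\delta)$.

For $Y$ near $M$, the matrix $[Y]_L$ is obtained by multiplying $Y$ by a Riesz projector of $YY^H$. The contour can be kept at a distance of order $\sigma^2$ from the spectrum. Hence truncation has first and second derivatives bounded in terms of $\sigma$, on a ball whose radius depends only on $\sigma$. Its derivative at $M$ is $\Pi$ [1].

Now $[M+(I-\Pi)D']_L=M$. Integrating the derivative from $M+(I-\Pi)D'$ to $M+D'$ gives

$$Z:=[M+D']_L=M+H,\qquad H=\Pi D'+O(\delta\|\Pi D'\|).$$

SeMP returns $(a+h)\otimes Z/(1+\|h\|^2)$, whence (6).

The expression for SeLRAP is invariant under rescaling of $Z$, and

$$\mathcal Y\cdot Z=\big(\|Z\|^2+\langle D-H,M+H\rangle\big)a+g+\mathcal K\cdot H .$$

Since $\Pi M=M$ and $\langle D'-D,M\rangle=h^Hg$, the inner product above is $O(\delta(\|g\|+\|\Pi D'\|))$. Substitution in (2), with $\|Z\|^2=1+O(\|\Pi D'\|)$, yields (5). ∎

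The term $\lambda h\otimes M$ in (6) records the tilt of $u$ towards the other blocks. The backward projection removes this term.

For $\mathcal E=a\otimes D+\mathcal K$, let $\mathsf P\mathcal E=a\otimes\Pi D+g\otimes M$. This is the orthogonal projection onto the tangent space at $\mathcal X_0=\lambda a\otimes M$ of the manifold $\mathcal M$ of rank-$(1,L,L)$ tensors.

**Corollary 2.** *Let $\varepsilon=\|\mathcal E\|\le c\lambda$ and $\pi=\|\mathsf P\mathcal E\|$.*

1. *$\operatorname{SeLRAP}(\mathcal X_0+\mathcal E)=\mathcal X_0+\mathsf P\mathcal E+O(\varepsilon\pi/\lambda+\varepsilon^3/\lambda^2)$. For SeMP, the same holds with remainder $O(\varepsilon^2/\lambda)$.*
2. *If $\mathcal X_0+\mathcal E\in\mathcal M$, then $\mathcal E=\mathsf P\mathcal E+O(\varepsilon^2/\lambda)$.*
3. *$\|\mathcal X_0+\mathcal E-\operatorname{SeLRAP}(\mathcal X_0+\mathcal E)\|^2\le\varepsilon^2-\pi^2/2+C\varepsilon^6/\lambda^4$.*

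*Proof.* Take $\lambda=1$. By (7), $h=g+O(\varepsilon^2)$ and $h^H\mathcal K=O(\varepsilon\pi+\varepsilon^3)$. Thus (5) and (6) give item 1. Item 2 follows because SeLRAP fixes every element of $\mathcal M$.

Let $\mathcal D=\operatorname{SeLRAP}(\mathcal X_0+\mathcal E)-\mathcal X_0$. Then $\|\mathcal D\|\le C(\pi+\varepsilon^3)$, and item 2 gives $\|(I-\mathsf P)\mathcal D\|\le C\|\mathcal D\|^2$. Separating tangent and normal components,

$$\|\mathcal E-\mathcal D\|^2\le C(\varepsilon\pi+\varepsilon^3)^2+(\varepsilon^2-\pi^2)+C\varepsilon\|\mathcal D\|^2 .$$

This implies item 3 for small $\varepsilon$. ∎

## 4. Convergence of deflation

**4.1. Assumptions.** Let $\Pi_r$ be the tangent projector at $M_r$. Define

$$\alpha=\max_{r\ne s}|a_r^Ha_s|,\qquad\beta=\max_{r\ne s}|\langle M_r,M_s\rangle|,$$

$$\tau=\max_r\max\{\|\Pi_rN\|:\ N\in\operatorname{span}(M_s:s\ne r),\ \|N\|=1\},$$

and put $\mu=\alpha+\beta$ and $\eta=\beta+\alpha\tau$. Fix $q,\tau_0\in(0,1)$, $\sigma>0$ and $\vartheta\in(\tau_0^2,1)$. We assume

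$$\lambda_{r+1}\le q\lambda_r,\qquad\sigma_L(M_r)\ge\sigma,\qquad\tau\le\tau_0, \tag{A}$$

with the convention $\lambda_{R+1}=0$. In sections 4 and 6, constants depend only on $R,q,\sigma,\tau_0,\vartheta$. In particular, they do not depend on $\kappa$ or on the dimensions.

The bound on $\tau$ permits much overlap. For instance, the matrices

$$\tfrac12\operatorname{Diag}(0,0,1,1,1,-1),\quad\tfrac12\operatorname{Diag}(1,-1,0,0,1,1),\quad\tfrac12\operatorname{Diag}(1,1,1,-1,0,0)$$

have $\beta=0$ and $\tau^2=1/2$, although $RL=2I_2=2I_3$.

We write $\mathcal T_k=\sum_{s>k}\mathcal X_s$. The Gram matrices of the $a_s$ and of the $M_s$ have norm at most $1+R\mu$. Hence

$$\|\mathcal T_k\|_2\le(1+R\mu)\lambda_{k+1}. \tag{8}$$

For small $\mu$, this allows us to use Lemma 1 with $q'=(1+q)/2$.

**4.2. Extraction.**

**Lemma 3.** *Assume (A), $\mu\le c$ and $\|\mathcal F\|\le c\lambda_r$. Then*

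$$\|\operatorname{SeLRAP}(\mathcal X_r+\mathcal T_r+\mathcal F)-\mathcal X_r\|\le C(\eta\lambda_{r+1}+\|\mathcal F\|).$$

*For SeMP, the same holds with $\mu$ in place of $\eta$.*

*Proof.* Apply Lemma 1 at $\mathcal X_r$. We have $\delta=O(\mu\lambda_{r+1}+\|\mathcal F\|)$, which settles the case of SeMP. Further, $\|g\|=O(\beta\lambda_{r+1}+\|\mathcal F\|)$ and

$$D'=\sum_{s>r}\lambda_s\big((a_r+h)^Ha_s\big)M_s+O(\|\mathcal F\|).$$

By (4), $|(a_r+h)^Ha_s|=O(\mu+\|\mathcal F\|/\lambda_r)$. Therefore $\|\Pi_rD'\|=O(\tau\mu\lambda_{r+1}+\|\mathcal F\|)$. Since $\tau\mu\le\eta$, the result follows from (5). ∎

**4.3. Refinement.** With section 6 in mind, we let (3) run over the first $k$ estimates only, keeping the others at zero. Let $\mathrm{err}_j=\sum_{r\le k}\|\hat{\mathcal X}_r-\mathcal X_r\|$ after $j$ iterations. Let $d_j$ be the sum of the norms of the changes made in iteration $j$.

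**Lemma 4.** *Assume (A), $\mu\le c$ and $\mathrm{err}_0+\|\mathcal N\|\le c\lambda_k$. Put $\omega=\mu\lambda_{k+1}+\|\mathcal N\|$. With SeLRAP, for all $j\ge1$,*

$$\mathrm{err}_j\le C(\vartheta^j\mathrm{err}_0+\omega),\qquad\mathrm{err}_j\le C(d_j+\omega). \tag{9}$$

*If $k=R$, this also holds with SeMP.*

*Proof.* Write $\Delta_r=\hat{\mathcal X}_r-\mathcal X_r$, and define

$$H_r=\Pi_r(a_r^H\Delta_r),\qquad v_r=(I-a_ra_r^H)(\Delta_r\cdot M_r).$$

Suppose the current total error is at most $\rho\le c\lambda_k$, and put $\nu=\omega+\mu\rho+\rho^2/\lambda_k$. By Corollary 2,

$$\Delta_r=a_r\otimes H_r+v_r\otimes M_r+O(\nu). \tag{10}$$

*One update.* Below, $s$ ranges over the indices $s\le k$ other than $r$, and a superscript $+$ marks updated values. The input for block $r$ is $\mathcal X_r+\mathcal T_k+\mathcal N-\sum_s\Delta_s$. In the notation of Lemma 1, (10) gives

$$D=-\sum_s(a_r^Hv_s)M_s+O(\nu),\qquad g=-\sum_s\langle H_s,M_r\rangle a_s+O(\nu),$$

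and $\mathcal K=\mathcal T_k+O(\rho+\omega)$. In particular, $\delta=O(\rho+\omega)$, so

$$\|\Delta_r^+\|\le C(\rho+\omega). \tag{11}$$

For $s\le k$, both $\mathcal T_k\cdot M_s$ and $a_s^H\mathcal T_k$ are $O(\mu\lambda_{k+1})$. It follows that $\mathcal K\cdot D/\lambda_r$ and $g^H\mathcal K/\lambda_r$ are $O(\nu)$. Thus $D'=D+O(\nu)$ by (4), and (5) yields

$$H_r^+=-\Pi_r\sum_s(a_r^Hv_s)M_s+O(\nu), \tag{12}$$

$$v_r^+=-\sum_s\langle H_s,M_r\rangle a_s+\mathcal T_k\cdot H_r^+/\lambda_r+O(\nu). \tag{13}$$

When $k=R$, we have $\mathcal T_k=0$, and Corollary 2 gives (11)–(13) for SeMP too.

*Decoupling.* Exchange the names $r,s$ in (13) and multiply by $a_r^H$. The term containing $\mathcal T_k$ becomes $O(\nu)$, leaving

$$a_r^Hv_s^+=-\langle H_r,M_s\rangle+O(\nu).$$

Between two updates of block $r$, every other block is updated with the same $H_r$. Let $Q_r$ be the orthogonal projector onto the span of the $M_s$. Then $\sum_s\langle H_r,M_s\rangle M_s=Q_rH_r+O(\mu\rho)$. From the second iteration onwards, (12) therefore reads

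$$H_r^+=\Pi_rQ_r\Pi_rH_r+O(\nu),\qquad\|\Pi_rQ_r\Pi_r\|_{\rm op}\le\tau_0^2, \tag{14}$$

provided that $\rho$ bounds the total error throughout.

*Contraction.* Consider $m$ consecutive iterations, with $m$ fixed. By (11), we can take $\rho=C_m(\mathrm{err}_0+\omega)$, provided $(\mathrm{err}_0+\omega)/\lambda_k$ is small enough in terms of $m$. Equations (14), (13) and (10) give

$$\mathrm{err}_m\le C\tau_0^{2(m-2)}\mathrm{err}_0+C_m\big(\omega+(\mu+\mathrm{err}_0/\lambda_k)\,\mathrm{err}_0\big),$$

with $C$ independent of $m$. Choose $m$ such that $C\tau_0^{2(m-2)}\le\vartheta^m/2$, and then choose $c$ small. We obtain $\mathrm{err}_m\le\vartheta^m\mathrm{err}_0+C\omega$. After decreasing $c$ once more, the smallness condition persists when this estimate is iterated. Together with (11), this proves the first inequality in (9).

*The second inequality.* During iteration $j$, all errors differ from their final values by at most $d_j$. Take $\rho=\mathrm{err}_j+d_j$, which is small by the first inequality. Then (12) and (13) hold with final values on both sides, up to $O(d_j+\nu)$. As above,

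$$H_r=\Pi_rQ_r\Pi_rH_r+O(d_j+\nu).$$

Since $\tau_0<1$, we get $\|H_r\|=O(d_j+\nu)$, and then $\mathrm{err}_j=O(d_j+\nu)$ by (13) and (10). The terms $\mu\rho+\rho^2/\lambda_k$ in $\nu$ can be absorbed, which completes the proof. ∎

**4.4. Global convergence.**

**Theorem 5.** *Assume (A), $\alpha\le c$, $\eta\kappa\le c$ and $\|\mathcal N\|\le c\lambda_R$. After $j\ge1$ iterations, DBTD with SeLRAP satisfies*

$$\sum_{r=1}^R\|\hat{\mathcal X}_r-\mathcal X_r\|\le C(\vartheta^j\eta\lambda_2+\|\mathcal N\|).$$

*The same statement holds for SeMP with $\eta$ replaced by $\mu$ in both places.*

*Proof.* Since $\kappa\ge1$, we have $\mu\le2c$. In the first iteration, apply Lemma 3 successively with $\mathcal F=\mathcal N-\sum_{s<r}\Delta_s$. By induction on $r$,

$$\|\Delta_r\|\le C(\eta\lambda_2+\|\mathcal N\|)\le2Cc\,\lambda_R .$$

For small $c$, this justifies each application and allows us to use Lemma 4 with $k=R$. The proof for SeMP is identical. ∎

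**Corollary 6.** *Let $\mathcal N=0$, $\lambda_{r+1}\le q\lambda_r$ and $\sigma_L(M_r)\ge\sigma$. There is $c=c(R,q,\sigma)>0$ such that DBTD converges linearly to the blocks of (1) with SeLRAP if $\kappa\chi^2\le c$, and with SeMP if $\kappa\chi\le c$.*

*Proof.* Either hypothesis makes $\chi$ small. By the definition of coherence, $\alpha\le\chi$, $\beta\le\chi^2$ and $\|\Pi_rM_s\|\le2\chi$ for $r\ne s$. Hence $\tau=O(\chi)$, $\eta=O(\chi^2)$ and $\mu=O(\chi)$. Apply Theorem 5 with $\tau_0=\vartheta=1/2$. ∎

## 5. Loss of a weak block

In this section, $R=3$, $\mathcal N=0$ and the tensors have size $3\times3L\times3L$. The canonical basis of $\mathbb C^3$ is $e_1,e_2,e_3$. Matrices are partitioned in $L\times L$ blocks, and $A_j$ has the identity as its $j$th diagonal block and zeros elsewhere. All the decompositions below have factor matrices of full column rank, and so are unique [4, Theorem 4.1].

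**5.1. Two blocks represented by three.** Let $P=\operatorname{Diag}(p_1,\dots,p_L)$ have small positive diagonal entries, and put $t=L^{-1}\sum_ip_i^2$. Define

$$B=\begin{bmatrix}P^2&P&0\\P&I&0\\0&0&0\end{bmatrix},\qquad G=B-tA_1 .$$

Then $B$ has rank $L$ and $\langle G,A_1\rangle=0$. The nonzero part of $G$ is a direct sum of the matrices

$$G_i=\begin{bmatrix}p_i^2-t&p_i\\p_i&1\end{bmatrix},$$

whose eigenvalues are $\gamma_i^+=1+O(\|P\|^2)$ and $\gamma_i^-=-t/\gamma_i^+$. Let $G=G_++G_-$ be the corresponding splitting in two rank-$L$ matrices. The two-block tensor

$$\mathcal S=(2e_1-te_2)\otimes A_1+e_2\otimes B=2e_1\otimes A_1+e_2\otimes G$$

is then also the sum of the three blocks

$$x_0=(2e_1\otimes A_1,\ e_2\otimes G_+,\ e_2\otimes G_-). \tag{15}$$

**5.2. Exactness of the exponents.**

**Theorem 7.** *Let $L\ge1$ and let $\chi>0$ be sufficiently small. In each case below there is a three-block tensor with coherence $\chi$ and dynamic range $\kappa$, satisfying (A) with $q=2/3$, $\sigma=L^{-1/2}$ and $\tau_0=1/2$, whose third block is orthogonal to every estimate produced by DBTD.*

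1. *$\kappa\ge2\chi^{-2}$, and the LMA is SeLRAP, SeMP or the optimal one.*
2. *$\kappa\ge2\chi^{-1}$, and the LMA is SeMP. On this tensor, DBTD with SeLRAP is exact after one iteration.*

*Proof of 1.* Take $P=pI$ and $\mathcal X=\mathcal S+\varepsilon e_3\otimes A_3$. Then $\chi=p/\sqrt{1+p^2}$ and $\kappa=(1+p^2)/\varepsilon$, and (A) holds for small $p$. The hypothesis says that $\varepsilon\le p^2/2$, so $\varepsilon<|\gamma_i^-|$.

The slices $2A_1$, $G$, $\varepsilon A_3$ are orthogonal and have decreasing norms. By (2), both algorithms first extract $2e_1\otimes A_1$ and then $e_2\otimes G_+$. Since $\|G_-\|>\|\varepsilon A_3\|$, they next extract $e_2\otimes G_-$. The first iteration thus ends at (15).

Every later input is the current estimate plus $\varepsilon e_3\otimes A_3$. These two terms are orthogonal in all modes and the first is larger, so the estimate is returned unchanged.

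Except at the second extraction, the output is the unique best rank-one approximation of the mode-1 unfolding, and hence the unique optimal LMA. At the second extraction, block diagonality gives, for every unit vector $u$,

$$\|[\bar u_2G+\bar u_3\varepsilon A_3]_L\|^2\le|u_2|^2\|G_+\|^2+|u_3|^2\varepsilon^2L .$$

Thus $e_2\otimes G_+$ is the unique optimal LMA there too.

*Proof of 2.* Take

$$\mathcal X=2e_1\otimes A_1+\big(\chi e_1+\sqrt{1-\chi^2}\,e_2\big)\otimes A_2+\varepsilon e_3\otimes A_3,\qquad\varepsilon=1/\kappa\le\chi/2 .$$

Here $\eta=0$, so Theorem 5 gives the assertion about SeLRAP.

Consider an input $y\otimes A_j+y'\otimes A_{j'}+\varepsilon e_3\otimes A_3$, where $\{j,j'\}=\{1,2\}$ and $y,y'\perp e_3$. Suppose that $\|y'\|\le\|y\|/2$ and $\|y\|>\varepsilon$. Then $u$ is the dominant eigenvector of $yy^H+y'y'^H$. The eigenvalue is at least $\|y\|^2$, so the eigenvector equation gives $\sin\angle(u,y)\le\|y'\|^2/\|y\|^2$. Consequently, SeMP returns $(uu^Hy)\otimes A_j$, and

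$$\|y-uu^Hy\|\le\|y'\|^2/\|y\|. \tag{16}$$

At the first extraction, $u=e_1+(\chi/3)e_2+O(\chi^2)$. The coefficient of $A_1$ left in the residue thus has norm $2\chi/3+O(\chi^2)$. The second extraction uses $A_2$ and, by (16), leaves a coefficient of norm at most $\chi^2$. The third therefore uses $A_1$ again.

After one iteration, the estimates are $\hat y_1\otimes A_1$, $\hat y_2\otimes A_2$, $\hat y_3\otimes A_1$, with $\min_r\|\hat y_r\|=2\chi/3+O(\chi^2)$. The residue is

$$z_1\otimes A_1+z_2\otimes A_2+\varepsilon e_3\otimes A_3,\qquad z:=\max_j\|z_j\|\le\chi^2,$$

and all the vectors $\hat y_r,z_j$ are orthogonal to $e_3$.

As long as every $\|\hat y_r\|\ge0.6\chi$, each update preserves this form. By (16), it moves one $\hat y_r$ by at most $2z$ and replaces the corresponding $z_j$ by a vector of norm at most $2\chi z$. Each iteration therefore multiplies $z$ by at most $2\chi$. The total movement is $O(\chi^2)$, so the bound $\|\hat y_r\|\ge0.6\chi$ is never violated. No estimate ever has a nonzero third slice. ∎

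**5.3. Persistence under perturbation.** Theorem 7 uses exact orthogonality of the weak block. The next result shows that, for $L\ge2$, failure does not depend on any exact relation among the data. We do not quantify how weak the third block must be in this result.

**Theorem 8.** *Let $L\ge2$. There are three-block tensors of arbitrarily small coherence, satisfying (A) with $q=2/3$, $\sigma=1/(2\sqrt L)$ and $\tau_0=1/2$, with the following properties.*

1. *The least-squares cost on $\mathcal M^3$ has a local minimizer with nonzero value.*
2. *For every input in a neighborhood of the tensor in $\mathbb C^{3\times3L\times3L}$, every iteration of DBTD with SeLRAP ends with a residue of norm at least $\lambda_3/2$.*

*Proof.* Take $P=p\operatorname{Diag}(1,2,\dots,2)$, with $p$ small and fixed. Constants may now depend on $p$ and $L$. Write the leading $2L\times2L$ part of $G_-$ as $U\Gamma U^T$, where $U$ has orthonormal columns and $\Gamma=\operatorname{Diag}(\gamma_i^-)$. Set

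$$W=\begin{bmatrix}pU\\I\end{bmatrix}\begin{bmatrix}U\Gamma\\I\end{bmatrix}^T,\qquad\mathcal V=e_3\otimes W,\qquad\mathcal X=\mathcal S+\varepsilon\mathcal V .$$

The coherence is $O(p)$, and (A) holds for small $p$ and $\varepsilon$. The leading $2L\times2L$ part of $W$ is that of $pG_-$. For $x\in\mathcal M^3$, let $\Sigma(x)$ be the sum of its components and let $f(x)=\|\mathcal X-\Sigma(x)\|^2$.

*Step 1: two independence properties.* Let $w_i=p_i^2(1+O(p^2))$ be the squared first coordinate of the unit eigenvector of $G_i$ for $\gamma_i^+$. The $(2,2)$ block of $G_-$ is $\operatorname{Diag}(\gamma_i^-w_i)$, which is not scalar. That of $G_++G_-$ is $I$. Hence:

(I) The $(2,2)$ blocks of $G_+$ and $G_-$ are linearly independent. In particular, so are $A_1,G_+,G_-$.

The ratios $w_i/\gamma_i^+$ are not all equal. Neither are the ratios $(1-w_i)/\gamma_i^-$, because

$$w_i/\gamma_i^++(1-w_i)/\gamma_i^-=(G_i^{-1})_{11}=-1/t .$$

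In the eigenbases of $G_+$ and $G_-$, the compressions of $A_1$ to their ranges are $\operatorname{Diag}(w_i)$ and $\operatorname{Diag}(1-w_i)$. Hence:

(II) For either sign, the compression of $A_1$ to the range of $G_\pm$ is linearly independent of $G_\pm$.

*Step 2: exact representations of $\mathcal S$.* Let $s\in\mathbb C$ be small, and let $\Theta$ be a $2L\times2L$ idempotent near $UU^T$, padded with zeros. The triples

$$\big((2e_1-se_2)\otimes A_1,\ \ e_2\otimes(G+sA_1)(I-\Theta),\ \ e_2\otimes(G+sA_1)\Theta\big) \tag{17}$$

all have sum $\mathcal S$. The parameters $s,\Theta$ are analytic functions of the triple. These triples thus form a submanifold $\mathcal Z\subset\mathcal M^3$ through $x_0$, of complex dimension $1+2L^2$.

We claim that its tangent space at $x_0$ is the whole kernel of $d\Sigma$. A tangent vector of $\mathcal M^3$ at $x_0$ has the form

$$(e_1\otimes H_1+v_1\otimes A_1,\ \ e_2\otimes H_2+v_2\otimes G_+,\ \ e_2\otimes H_3+v_3\otimes G_-),$$

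with $v_1\perp e_1$, $v_2,v_3\perp e_2$, and $H_1,H_2,H_3$ tangent at $A_1,G_+,G_-$. Suppose that its components sum to zero.

- The third slice and (I) force the third coordinates of $v_1,v_2,v_3$ to vanish.
- Since $H_1$ has zero $(2,2)$ block, the first slice and (I) give $v_2=v_3=0$ and $H_1=0$.
- The second slice gives $(v_1)_2A_1+H_2+H_3=0$.

The tangent spaces at $G_+$ and $G_-$ intersect in dimension $2L^2$. So the kernel has dimension at most $1+2L^2$, proving the claim. By semicontinuity of rank, the claim holds at nearby points of $\mathcal Z$ as well.

Choose real-analytic coordinates $(y,z)$ on $\mathcal M^3$ with $x_0=(0,0)$ and $\mathcal Z=\{z=0\}$. Then

$$\Sigma(y,z)=\mathcal S+J(y)z+O(\|z\|^2), \tag{18}$$

where $J(y)$ is injective and has the same range as $d\Sigma$ at $(y,0)$.

*Step 3: the reduced cost.* Define

$$\varphi_0(y,w)=\|\mathcal V-J(y)w\|^2,\qquad\Phi(y)=\min_w\varphi_0(y,w).$$

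Let $\mathcal L_y$ be the span of the three matrices in (17). The mode-1 vectors in (17) are orthogonal to $e_3$. So the range of $J(y)$ is the orthogonal sum of $e_3\otimes\mathcal L_y$ and a space of tensors with zero third slice. Therefore

$$\Phi(y)=\operatorname{dist}^2(W,\mathcal L_y)=\Phi_0+p^2\operatorname{dist}^2(G_-,\mathcal L_y),\qquad\Phi_0=\|W-pG_-\|^2 .$$

We show that $y=0$ is a strict local minimizer. If $G_-\in\mathcal L_y$, then $\mathcal L_y=\operatorname{span}(A_1,G_+,G_-)$. Near $G_-$, the only rank-$L$ matrices in this space are multiples of $G_-$. Otherwise, a limit of secant directions would be a nonzero combination of $A_1$ and $G_+$ tangent at $G_-$. Its compression to the range of $G_+$ would vanish, contradicting (II). The same reasoning applies near $G_+$.

The last two matrices in (17) are thus multiples of $G_+$ and $G_-$. Their sum is $G+sA_1$, so (I) forces $y=0$.

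The function $\Phi$ is real-analytic. Łojasiewicz's inequality [9] gives $|\Phi(y)-\Phi_0|^\theta\le C\|\nabla\Phi(y)\|$ near $0$, for some $\theta\in(0,1)$. Hence $0$ is an isolated critical point.

Fix a small box $\mathcal B=\{\|y\|\le\varrho,\ \|z\|\le\varrho\}$ on which $\|\Sigma-\mathcal S\|\ge c\|z\|$, and such that $0$ is the only critical point and the only minimizer of $\Phi$ for $\|y\|\le\varrho$. The only critical value of $\varphi_0$ for $\|y\|\le\varrho$ is then $\Phi_0$. Choose $\xi>0$ and $0<\varrho'<\varrho/2$ such that

$$\Phi\ge\Phi_0+4\xi\ \text{ for }\varrho/2\le\|y\|\le\varrho,\qquad\Phi\le\Phi_0+\xi/2\ \text{ for }\|y\|\le\varrho' .$$

*Step 4: descent.* Let $x^+$ be the result of one iteration from $x\in\mathcal B$. If $f(x)$ is small, then

$$f(x^+)\le f(x)-c\|\nabla f(x)\|^2+Cf(x)^3,\qquad\|x^+-x\|\le Cf(x)^{1/2}. \tag{19}$$

To see this, let $\mathcal E_0,\dots,\mathcal E_3$ be the successive residues, let $\mathsf P_r$ be the tangent projector at the $r$th component of $x$, and put $\pi_r=\|\mathsf P_r\mathcal E_{r-1}\|$. Corollary 2 gives

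$$\|\mathcal E_r\|^2\le\|\mathcal E_{r-1}\|^2-\pi_r^2/2+Cf(x)^3,\qquad\|\mathcal E_r-\mathcal E_{r-1}\|\le C(\pi_r+f(x)^{3/2}).$$

Thus $\|\nabla f(x)\|^2\le C\sum_r\|\mathsf P_r\mathcal E_0\|^2\le C(\sum_r\pi_r^2+f(x)^3)$, and (19) follows.

*Step 5: trapping.* When $\varepsilon=0$, the first iteration ends at $x_0$, and all its truncations have strict spectral gaps. For small $\varepsilon$, it therefore ends at $x_1=x_0+O(\varepsilon)$. Fix $\Lambda\ge\Phi_0+3\xi$, independent of $\varepsilon$, such that $f(x_1)\le\Lambda\varepsilon^2$.

On $\{x\in\mathcal B:f(x)\le\Lambda\varepsilon^2\}$, the variable $w=z/\varepsilon$ is bounded. By (18), $\varepsilon^{-2}f(y,\varepsilon w)\to\varphi_0(y,w)$ in $C^1$ on compact sets. By compactness, the following hold on this sublevel set for small $\varepsilon$.

(a) If $f\ge(\Phi_0+\xi)\varepsilon^2$, then $\|\nabla f\|\ge c\varepsilon^2$, because $\nabla\varphi_0\ne0$ there.

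(b) If in addition $\|y\|\le\varrho'$, then $\|\nabla f\|\ge c\varepsilon$, because $\nabla_w\varphi_0\ne0$ there.

(c) If $f\le(\Phi_0+3\xi)\varepsilon^2$, then $\|y\|<\varrho/2$.

Consider the compact set

$$\Omega=\{x\in\mathcal B:f(x)\le(\Phi_0+2\xi)\varepsilon^2\}.$$

For $x\in\Omega$, (c) and (19) place $x^+$ in the interior of $\mathcal B$. If $f(x)\ge(\Phi_0+\xi)\varepsilon^2$, then (a) and (19) show that $f$ decreases, since $c\varepsilon^4>C\varepsilon^6$. Otherwise, it increases by at most $C\varepsilon^6<\xi\varepsilon^2$. Hence an iteration maps $\Omega$ into its interior.

Starting from $x_1$, as long as the iterate is outside $\Omega$ and $\|y\|\le\varrho'$, (b) and (19) lower $f$ by at least $c\varepsilon^2$ per iteration. There can be only $O(1)$ such iterations, and they move $y$ by $O(\varepsilon)$ in total. So the orbit enters $\Omega$, and then its interior.

Throughout the orbit and on $\Omega$, we have $f\ge(\Phi_0-o(1))\varepsilon^2>\lambda_3^2/3$, because $\lambda_3=\varepsilon\|W\|$ and $\Phi_0>\|W\|^2/2$. The minimum of $f$ over $\Omega$ is $(\Phi_0+o(1))\varepsilon^2$ and is attained in the interior. This proves item 1.

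Finally, fix $\varepsilon$. The spectral gaps make all the updates considered continuous in the input tensor. Both the entry into the interior of $\Omega$ after finitely many iterations and the mapping of $\Omega$ into its interior persist under small changes of that tensor. So does the bound $f\ge\lambda_3^2/4$, which proves item 2. ∎

## 6. Deflation with delayed activation

**6.1. Algorithm.** The failures above occur because a new estimate is created while the extraction error still exceeds the next block. Algorithm 1 waits until the current estimates move little compared with the residue.

**Algorithm 1.** Delayed DBTD.

*Inputs:* $\mathcal X$, $R$, $L$ and a threshold $\zeta>0$.

1. Set $k\leftarrow1$ and $\hat{\mathcal X}_1\leftarrow\operatorname{SeLRAP}(\mathcal X)$, with all other estimates zero.
2. Perform (3) with SeLRAP for $r=1,\dots,k$. Let $d$ be the sum of the norms of the changes, and let $\mathcal E$ be the new residue.
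3. If $k<R$ and $d\le\zeta\|\mathcal E\|$, set $k\leftarrow k+1$ and $\hat{\mathcal X}_k\leftarrow\operatorname{SeLRAP}(\mathcal E)$.
4. Return to step 2.

An iteration uses at most $R$ applications of SeLRAP, as in DBTD.

**6.2. Analysis.**

**Theorem 9.** *There are $\zeta_0,c,C>0$ with the following property. Assume (A), $0<\zeta\le\zeta_0$, $\mu\le c\zeta$ and $\|\mathcal N\|\le c\zeta\lambda_R$. Then Algorithm 1 reaches $k=R$ within $C(1+\log(\lambda_1/\lambda_R))$ iterations. After $j$ further iterations,*

$$\sum_{r=1}^R\|\hat{\mathcal X}_r-\mathcal X_r\|\le C(\vartheta^j\lambda_R+\|\mathcal N\|).$$

*No bound on $\kappa$ is required.*

*Proof.* We show that stage $k$ starts with total error at most $C_1\zeta\lambda_k$, where $C_1$ is independent of $k$ and $\zeta$. For small $\zeta_0$, Lemma 4 then applies throughout that stage. The case $k=1$ follows from Lemma 3, since $\eta\le\mu$.

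Let $k<R$ and $\ell=\lambda_{k+1}$. We have $\omega\le2c\zeta\ell$ and, for small $\mu$, $\ell/2\le\|\mathcal T_k\|\le R\ell$. After iteration $j$ of this stage,

$$\ell/2-\mathrm{err}_j-\omega\le\|\mathcal E\|\le R\ell+\mathrm{err}_j+\omega. \tag{20}$$

*The test is not passed too early.* If $d_j\le\zeta\|\mathcal E\|$, the second inequality in (9) and (20) give

$$\mathrm{err}_j\le C\zeta(R\ell+\mathrm{err}_j+\omega)+C\omega .$$

Thus $\mathrm{err}_j\le C_2\zeta\ell$, where $C_2$ does not depend on $C_1$. The residue is then $\mathcal X_{k+1}+\mathcal T_{k+1}+\mathcal F$ with $\|\mathcal F\|=O(\zeta\ell)$. By Lemma 3, the new estimate has error $O(\zeta\ell)$. This determines $C_1$ and completes the induction step.

*The test is eventually passed.* By the first inequality in (9),

$$d_j\le\mathrm{err}_{j-1}+\mathrm{err}_j\le C\zeta(\vartheta^j\lambda_k+c\ell).$$

For small $c$, after $O(1+\log(\lambda_k/\ell))$ iterations this is at most $\zeta\ell/4$, while (20) gives $\|\mathcal E\|\ge\ell/4$.

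Summing over $k$ bounds the number of iterations. Lemma 4 with $k=R$ gives the final estimate. ∎

Blocks of different ranks raise the difficulty of matching ranks to blocks, which was left open in [6]. Under our assumptions, delayed activation resolves it.

**Corollary 10.** *Suppose that $M_r$ has unknown rank $L_r$, with $\sigma_{L_r}(M_r)\ge\sigma$ for a known $\sigma$. When creating an estimate from an input $\mathcal Y$, assign it the rank equal to the number of singular values of $u^H\mathcal Y/\|u^H\mathcal Y\|$ exceeding $\sigma/2$. Under the other assumptions of Theorem 9, all ranks are assigned correctly and its conclusions hold.*

*Proof.* None of the preceding convergence proofs uses equality of the ranks. When estimate $r$ is created, the proof of Lemma 1 shows that $u^H\mathcal Y$ is proportional to $\lambda_rM_r+D'$, with $\|D'\|=O(\zeta\lambda_r)$. This step precedes truncation. For small $\zeta_0$, Weyl's inequality shows that the rule returns $L_r$, and the induction in Theorem 9 proceeds unchanged. ∎

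## 7. Conclusion

For well-conditioned blocks with separated norms, the dynamic range that DBTD is guaranteed to resolve has exact order $\chi^{-1}$ with SeMP and $\chi^{-2}$ with SeLRAP, the counterexamples having three blocks. The backward projection was found in [6] to improve a single approximation only slightly, yet it changes the exponent of the whole decomposition algorithm. Optimal approximations would not improve that exponent further, whereas delayed activation removes the restriction on $\kappa$.

Our constants are not explicit, and the results are not claimed to cover the parameter values simulated in [6]. The convergence theorems also exclude equal norms, for which the first SVD need not single out a block. Treating that case, and mode-1 vectors which are far from orthogonal, remains open.
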